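# Identifying Expressions under Markov Equivalence: Length, Sensitivity, and Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

An identification algorithm answers a causal question with an expression made of sums, products and quotients of observational probabilities. Jaber, Ribeiro, Zhang and Bareinboim [2022] gave a complete algorithm for the case where only a partial ancestral graph (PAG) is known, and designed it to return simpler expressions than its predecessor. We determine, up to a polynomial factor, how simple such expressions can be in the worst case. We consider positive distributions on finite domains, and expressions written without subtraction or abbreviations. First, every conditional effect that is identifiable from a PAG on $n$ variables has an expression with $O(n^3\,7^{n/6})$ probability terms. Second, $\Omega(7^{n/6}/n)$ terms are sometimes necessary, even for one treatment and one outcome, and even though seven terms suffice for one of the diagrams in the equivalence class. Third, the same bounds hold for the worst-case amplification of relative errors in the observational distribution, which does not depend on how the effect is written or computed.

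## 1 Introduction

To estimate the effect of an intervention from observational data, an analyst first needs an expression for it. Given a causal diagram, the do-calculus [Pearl, 1995] and the algorithms built on it [Tian and Pearl, 2002, Shpitser and Pearl, 2006] find one whenever the effect is identifiable. Conditional independences, however, determine only a Markov equivalence class of diagrams, which is represented by a PAG [Zhang, 2008]. For this weaker input, the algorithms **IDP** and **CIDP** are complete for marginal and conditional effects [Jaber et al., 2019, 2022]. They have since been extended to selection bias [Chen and Mooij, 2026].

Completeness says nothing about the size of the answer. Jaber et al. [2022, Sec. 4.1 and App. F] observe that the original **IDP** can return unwieldy expressions, and they replace its main step with a simpler one. The new step still mentions the preceding expression three times. It is therefore natural to ask whether a better algorithm could always return a short expression, and how much length is due to not knowing the diagram.

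The earlier work on these questions that we know of assumes a known diagram. Tikka and Karvanen [2017] simplify the output of the ID algorithm, and Lodato et al. [2026] describe how its sums and quotients are nested. Tikka [2026] represents expressions by derivations with shared steps, and notes that writing one out can enlarge it exponentially. These results concern particular procedures, whereas we bound every valid expression. The closest work is that of Schulman and Srivastava [2016], who construct diagrams on which identification has condition number $\Omega(\exp(n^{0.49}))$. Gordon et al. [2021] give upper bounds for diagrams with small confounded components. A lower bound for diagrams does not automatically carry over to PAGs, since an effect that is identifiable in a diagram need not be identifiable in its class.

Our contributions are as follows.

1. We give a procedure that expresses every conditional effect identifiable from an $n$-node PAG with $O(n^3\,7^{n/6})$ probability terms.

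2. We construct a diagram in which an effect has a seven-term expression. The effect remains identifiable from the PAG, but then needs $\Omega(7^{n/6}/n)$ terms. Thus the base $7^{1/6}\approx1.383$ is exact, and not knowing the diagram can account for the whole of the exponential cost.

3. We prove the same two bounds for sensitivity to relative errors.

The length bounds concern expressions without subtraction or abbreviations. All results assume finite domains and a positive observational distribution.

## 2 Preliminaries

**Models.** We use structural causal models (SCMs), causal diagrams, maximal ancestral graphs (MAGs) and PAGs as in [Jaber et al., 2022], without selection bias. An SCM is *compatible* with a diagram if each variable is a function of its parents and of independent exogenous variables, and any two variables that share an exogenous variable are joined by $\leftrightarrow$. A *model of a PAG* $\mathcal P$ is an SCM with finite domains and $P(\mathbf v)>0$ that is compatible with some diagram in the class of $\mathcal P$. Identifiability from $\mathcal P$ is as in [Jaber et al., 2022, Def. 4]. We write $Q[\mathbf T]=P_{\mathbf v\setminus\mathbf t}(\mathbf t)$, a positive function of $\mathbf v$, with $Q[\emptyset]=1$.

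**Graphical Notions.** A path is *possibly directed* if no arrowhead on it points back towards its start. This defines possible parents, ancestors and descendants. A directed edge is *visible* if it is unconfounded in every diagram of the class. All other edges, including bidirected ones, are *invisible*. Nodes joined by $\leftrightarrow$ are *spouses*. Two nodes are in the same *pc-component* if they are joined by a path of invisible edges whose interior nodes are colliders.

A *bucket* is a connected component of the edges $\circ\!\!-\!\!\circ$. Possible ancestry in $\mathcal P$ is a partial order $\preceq$ on buckets. For a set of buckets $\mathbf H$, let ${\downarrow}\mathbf H$ be the buckets below or equal to some member of $\mathbf H$, and ${\Downarrow}\mathbf H$ those strictly below some member.

**Expressions.** An *expression* is built from marginals $P(\mathbf a)$ and positive constants using $+$, $\times$, $\div$ and summation over the values of variables. Its *length* is the number of occurrences of marginals, so a conditional probability counts twice. It *identifies* an effect from $\mathcal P$ if it equals that effect in every model of $\mathcal P$. Free variables on which its value does not depend are set arbitrarily.

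**Sensitivity.** Let $d(P^0,P^1)=\max_{\mathbf v}|\log P^1(\mathbf v)-\log P^0(\mathbf v)|$. The *sensitivity* of an identifiable effect is the least $\kappa$ such that

$$|\log P^1_{\mathbf x}(\mathbf y|\mathbf z)-\log P^0_{\mathbf x}(\mathbf y|\mathbf z)|\le\kappa\, d(P^0,P^1)$$

for all pairs of models of $\mathcal P$ on the same domains. A standard observation links the two measures.

**Lemma 1.** *The sensitivity of an effect is at most the length of any expression that identifies it.*

Indeed, the logarithm of each marginal changes by at most $d$. The change for a sum is at most the largest change among its summands. The change for a product or quotient is at most the total change of its two arguments.

All remaining proofs are in the appendix.

## 3 Shorter Expressions from PAGs

In this section and in Appendix B, the sets we manipulate are unions of buckets, and $|\cdot|$ counts buckets.

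### 3.1 Two Identities

**Definition 1.** *Let $\mathbf K\subseteq\mathbf T$.*

- *$\mathbf K$ is **ancestral** in $\mathbf T$ if it contains every possible parent in $\mathbf T$ of its nodes.*
- *$\mathbf K$ is **closed** in $\mathbf T$ if every edge from $\mathbf T\setminus\mathbf K$ with an arrowhead in $\mathbf K$ is visible. The **closure** of a bucket in $\mathbf T$ is the smallest closed set containing it.*
- *$\mathbf T$ is **saturated** if it contains every node that has an invisible, possibly directed edge to a node of $\mathbf T$.*

The set $\mathbf V$ is saturated, and so are the ancestral subsets and the closed subsets of any saturated set. If $\mathbf K$ is ancestral in $\mathbf T$, then $Q[\mathbf K]=\sum_{\mathbf t\setminus\mathbf k}Q[\mathbf T]$. For a bucket $\mathbf B$, let $p_{\mathbf B}$ be the observational probability of $\mathbf B$ given ${\Downarrow}\mathbf B$.

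**Proposition 1.** *The following hold in every model of $\mathcal P$.*

*(a) If $\mathbf K$ is closed in $\mathbf T$ and $\mathbf B\subseteq\mathbf K$ is a maximal bucket of $\mathbf T$, then $Q[\mathbf T]/Q[\mathbf T\setminus\mathbf B]=Q[\mathbf K]/Q[\mathbf K\setminus\mathbf B]$.*

*(b) If $\mathbf T$ is saturated and has a greatest bucket $\mathbf B$, then $Q[\mathbf T]=p_{\mathbf B}\,Q[\mathbf T\setminus\mathbf B]$.*

Part (a) is implicit in the proof of [Jaber et al., 2022, Prop. 5]. Part (b) is where we save terms: a greatest bucket costs one observational factor, however deep in the recursion it appears. This suggests the next definition.

**Definition 2 (Top).** *Given a set of buckets $\mathbf S$, delete its greatest element for as long as it has one. Then $\mathrm{top}(\mathbf S)$ is the set of maximal elements of what remains.*

Thus $\mathrm{top}(\mathbf S)$ is either empty or an antichain of at least two buckets.

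### 3.2 The Procedure

Let $P_{\mathbf x}(\mathbf y)$ be identifiable from $\mathcal P$, and let $\mathbf D$ be the possible ancestors of $\mathbf Y$ in $\mathcal P_{\mathbf V\setminus\mathbf X}$. List the buckets $\mathbf B_1,\mathbf B_2,\dots$ of $\mathbf D$ in an order extending $\preceq$. Let $\mathbf D_i=\mathbf B_1\cup\dots\cup\mathbf B_i$, and let $\mathbf R_i$ be the closure of $\mathbf B_i$ in $\mathbf D_i$. Applying Prop. 1(a) to each ratio $Q[\mathbf D_i]/Q[\mathbf D_{i-1}]$ gives

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D]=\sum_{\mathbf d\setminus\mathbf y}\ \prod_i\frac{Q[\mathbf R_i]}{\sum_{\mathbf b_i}Q[\mathbf R_i]}.\tag{1}$$

It remains to express $Q[\mathbf R]$ for $\mathbf R=\mathbf R_i$. Following the alternation used for diagrams [Tian and Pearl, 2002, Shpitser and Pearl, 2006], put $\mathbf A_0={\downarrow}\mathbf R$ and define round $r$ as follows:

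- $\mathbf T_r$ is the closure of $\mathbf B_i$ in $\mathbf A_r$, and $\mathbf Z_r=\mathbf A_r\setminus\mathbf T_r$;
- $\mathbf A_{r+1}$ is the smallest ancestral subset of $\mathbf T_r$ that contains $\mathbf R$.

**Proposition 2.** *The rounds are well defined, and $\mathbf A_{r}=\mathbf R$ for some $r\le n$.*

Let $r^*$ be the first such index. The next result undoes one round.

**Proposition 3.** *Let $\mathbf H_0\subseteq\mathbf A_{r+1}$ be a nonempty antichain. Define*

$$\mathbf H_1=\mathrm{top}(\mathbf Z_r\cap{\downarrow}\mathbf H_0),\quad \mathbf H_2=\mathrm{top}(\mathbf T_r\cap{\downarrow}\mathbf H_1),\quad \mathbf H_3=\mathrm{top}(\mathbf Z_r\cap{\downarrow}\mathbf H_2),\ \dots$$

*and stop before the first empty set. Then*

$$Q[\mathbf A_{r+1}\cap{\downarrow}\mathbf H_0]=\sum\ \Pi\cdot\prod_{j\ge0}Q[\mathbf A_r\cap{\downarrow}\mathbf H_j]^{(-1)^j},\tag{2}$$

*where the sum is over $(\mathbf T_r\setminus\mathbf A_{r+1})\cap{\downarrow}\mathbf H_0$, and $\Pi$ is a product of at most $n$ factors $p_{\mathbf B}^{\pm1}$.*

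Start from $Q[\mathbf R]$, whose antichain consists of the maximal buckets of $\mathbf R$. Apply (2) to every $Q$-term for $r=r^*-1,\dots,0$. Each final term $Q[\mathbf A_0\cap{\downarrow}\mathbf H]$ is the observational marginal of ${\downarrow}\mathbf H$.

**Proposition 4.** *There are at most $2\cdot7^{n/6}$ final $Q$-terms.*

A single round can triple the number of terms while removing only three buckets, so counting round by round gives $3^{n/3}$. Such a round, however, must borrow a bucket from outside itself to form $\mathbf H_2$. The proof accounts for this borrowing with a potential function.

**Theorem 1 (Upper bound).** *Every effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ that is identifiable from a PAG on $n$ variables is identified by an expression of length $O(n^3\,7^{n/6})$.*

## 4 A Matching Lower Bound

### 4.1 The Diagram

We begin with the source of the number seven.

**Example 1.** *Place four variables $L,E,Z,W$ in front of a set of variables $\Omega$. The directed edges are $L\to Z$, $E\to Z$, $E\to W$, $Z\to W$, and an edge from $W$ into $\Omega$. Let $E$ be confounded with $\Omega$, and $L$ with $E$, $W$ and $\Omega$. Write $q$ for the joint distribution. Removing first $Z,L$ and then $W,E$ gives*

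$$q'(e,w,\omega)=\sum_l\frac{q(l,e)\,q(l,e,z,w,\omega)}{q(l,e,z)},\qquad Q[\Omega]=\sum_e\frac{q(e)\,q'(e,w,\omega)}{q'(e,w)}.$$

*Here $q$ occurs $1+3+3=7$ times.*

We chain $k$ such blocks. The *template* has variables $X_0,Y_0$ and $L_j,E_j,Z_j,W_j$ for $1\le j\le k$. Its directed edges are those of Example 1 inside each block, together with $W_j\to E_{j-1}$ for $j\ge2$ and $W_1\to X_0\to Y_0$.

A MAG cannot show confounding between a variable and its descendants, so we split variables in two. Each template variable $V$ other than the $L_j$ becomes a *table* $V^t$ and a *pointer* $V^p$. We then merge $L_j$ and $E^t_{j+1}$ into one node $F_j$, with $F_0=E_1^t$ and $F_k=L_k$. Each block now uses six nodes. The treatment is $X=X_0^p$. We add an outcome $Y$ and nodes $G_1,G_2,G_3$, for a total of $N=6k+9$ *core* nodes.

**Definition 3.** *The diagram $\mathcal D_k$ has the following edges, for all indices at which the nodes exist.*

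1. *For each template edge $V\to V'$, a directed edge to $V'^{\,p}$ from each node that holds a part of $V$.*
2. *$Y_0^t\to Y\leftarrow Y_0^p$, $\;G_1\to Y_0^t$, and $G_2\to G_3\to F_i$.*
3. *A bidirected edge between each $V^p$ and the node that holds $V^t$, and $E_{j+1}^p\leftrightarrow Z_j^t$.*
4. *Bidirected edges from $F_i$ to $X_0^t$, to $W_j^t$ for $j\le i$, and to $F_j$ and $Z_j^t$ for $j<i$.*
5. *$F_i\leftrightarrow G_1\leftrightarrow G_2\leftrightarrow Y_0^t$.*

*It also has $2\lceil\log_2N\rceil+1$ **anchors**. Number the core nodes $0,\dots,N-1$ in binary. The anchor $J_{a,b}$ is a spouse of every core node whose $a$-th bit is $b$. The anchor $J_*$ is a spouse of every $J_{a,b}$.*

*The graph $\mathcal M_k$ is $\mathcal D_k$ with the edges $F_i\leftrightarrow Y_0^t$ added.*

**Proposition 5.** *The PAG of $\mathcal D_k$ is $\mathcal M_k$. Its class contains $\mathcal M_k$, read as a diagram, and every diagram in the class is a subgraph of $\mathcal M_k$.*

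**Proposition 6.** *The effect $P_x(y)$ is identifiable from this PAG. In the diagram $\mathcal D_k$, with $a$ ranging over the values of $X_0^t$,*

$$P_x(y)=\sum_{a,g_1}P(a,g_1)\,\frac{\sum_{g_2}P(y,x,a,g_1|g_2,g_3)\,P(g_2)}{\sum_{g_2}P(x,a,g_1|g_2,g_3)\,P(g_2)}.\tag{3}$$

### 4.2 Two Nearly Identical Models

As in [Schulman and Srivastava, 2016], the aim is to make errors grow at each stage of identification. We work backwards from two models with different effects. Each added block hides their difference in rare events, and divides their observational distance by a factor arbitrarily close to seven. We then move the models to $\mathcal M_k$ using the table-and-pointer protocol that Feige, Kilian and Naor [1994] introduced for secure computation.

**Theorem 2 (Lower bound).** *For every $k\ge1$, the diagram $\mathcal D_k$ has $6k+O(\log k)$ nodes, and the following hold.*

1. *Given $\mathcal D_k$, the effect $P_x(y)$ has an expression of length 7.*
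2. *The effect is identifiable from the PAG of $\mathcal D_k$.*
3. *This PAG has two models, both faithful to $\mathcal M_k$, such that $d(P^0,P^1)<3\cdot7^{-k}$ and, for every $x$,*
$$P^0_x(Y=1)<1/3,\qquad P^1_x(Y=1)>2/3.$$
*The sizes of the observed domains are bounded independently of $k$.*

*Consequently, the sensitivity of $P_x(Y=1)$, and the length of every expression that identifies it from the PAG, are at least $7^k/5$.*

**Corollary 1 (Tightness).** *Among effects identifiable from PAGs on $n$ variables, the largest sensitivity and the largest minimum length both lie between $\Omega(7^{n/6}/n)$ and $O(n^3\,7^{n/6})$.*

## 5 Conclusions

We determined the worst-case length of subtraction-free identifying expressions under Markov equivalence to be $7^{n/6}$, up to a polynomial factor (Cor. 1). No further simplification of **IDP** or **CIDP** can lower this base, even for effects that have a seven-term expression in one diagram of the class (Thm. 2). Naming intermediate quantities can shorten what is printed, but it cannot reduce sensitivity. Our hard models rely on very rare events, and we make no claim about typical distributions. Closing the polynomial gap remains open.

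## A Background Results

Numbers in brackets refer to the technical report of Jaber et al. [2022], which gives the original sources.

**Fact 1** [Lemmas 2 and 3]. If $A$ and $B$ are in the same bucket, then $C\leftrightarrow A$ if and only if $C\leftrightarrow B$. A PAG cannot contain both a possibly directed path from $A$ to $B$ and an edge from $B$ with an arrowhead at $A$. Hence $\preceq$ is a partial order, and no bidirected edge joins comparable buckets.

**Fact 2** [Lemma 18]. If $A\leftrightarrow B$, and $B\to C$ or $B\circ\!\!\to C$ is invisible, then there is an invisible edge between $A$ and $C$ with an arrowhead at $C$.

**Fact 3** [Thm. 1, rule 2]. Delete from $\mathcal P$ the edges into $\mathbf W$ and the visible edges out of $\mathbf X$, and make the other directed edges out of $\mathbf X$ bidirected. If no definite m-connecting path joins $\mathbf X$ and $\mathbf Y$ given $\mathbf W\cup\mathbf Z$ in the result, then $P_{\mathbf w,\mathbf x}(\mathbf y|\mathbf z)=P_{\mathbf w}(\mathbf y|\mathbf x,\mathbf z)$. On such a path, every interior node in $\mathbf W\cup\mathbf Z$ is a collider.

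**Fact 4** [Thms. 3, 4, 6; Lemmas 13, 20; Algs. 1, 2]. Every identifiable conditional effect has the form $E/\sum_{\mathbf y}E$ for an identifiable marginal effect $E$. For an identifiable marginal effect, the set $\mathbf D$ of Sec. 3.2 is a union of buckets, $P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D]$, and the recursion of **IDP** succeeds on $(\mathbf D,\mathbf V)$. A successful call on $(\mathbf C,\mathbf T)$ with $\mathbf C\ne\emptyset$ does one of three things:

1. It stops, and $\mathbf C=\mathbf T$.
2. It succeeds on $(\mathbf C,\mathbf T\setminus\mathbf B')$ for a bucket $\mathbf B'\subseteq\mathbf T\setminus\mathbf C$ that has, in $\mathcal P_{\mathbf T}$, no possible descendant outside itself in its pc-component.
3. It succeeds on $(\mathbf C_1,\mathbf T)$ and $(\mathbf C_2,\mathbf T)$, where $\mathbf C_1,\mathbf C_2$ are closed in $\mathbf C$ and cover $\mathbf C$.

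We also use two results about a single graph.

**Fact 5** [Tian and Pearl, 2002]. In a diagram, $Q[\mathbf T]$ is the product of $Q[\mathbf S]$ over the c-components (bidirected components) $\mathbf S$ of the subgraph on $\mathbf T$. Each factor has an expression in terms of $Q[\mathbf T]$. A node with no child in $\mathbf T$ is removed by summation.

**Fact 6** [Meek, 1995]. For a DAG with fixed finite domains of size at least two, the parameters that give unfaithful distributions have measure zero.

## B Proofs of Section 3

Let $N(\mathbf S)$ consist of $\mathbf S$ and all nodes that have a possibly directed path to $\mathbf S$ without visible edges. It is a union of buckets, and lies in every saturated set containing $\mathbf S$.

**Lemma 2.** *If $U\notin N(\mathbf S)$ has an invisible edge with an arrowhead in $N(\mathbf S)$, then $U$ has a spouse in $\mathbf S$.*

*Proof.* Every such edge is bidirected, since otherwise $U\in N(\mathbf S)$. Start at its other endpoint and follow a possibly directed path to $\mathbf S$ without visible edges. At each step, Fact 1 or Fact 2 gives an invisible edge from $U$ into the next node. That edge is again bidirected. ∎

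*Proof of Proposition 1.* (a) Since $\mathbf B$ is maximal, the two sides are $P_{\mathbf v\setminus\mathbf t}(\mathbf b|\mathbf t\setminus\mathbf b)$ and $P_{\mathbf v\setminus\mathbf k}(\mathbf b|\mathbf k\setminus\mathbf b)$. Apply Fact 3 with $\mathbf W=\mathbf V\setminus\mathbf T$, $\mathbf X=\mathbf T\setminus\mathbf K$, $\mathbf Y=\mathbf B$ and $\mathbf Z=\mathbf K\setminus\mathbf B$.

Suppose there is a connecting path. Take a subpath from $\mathbf X$ to $\mathbf B$ with no interior node in either set. Its interior nodes are conditioned on, so they are colliders, and hence lie in $\mathbf K$. Its first edge therefore has an arrowhead in $\mathbf K$; if there is no interior node, this follows from the maximality of $\mathbf B$. Since $\mathbf K$ is closed, that edge is visible and was deleted, a contradiction.

(b) We have $N(\mathbf B)\subseteq\mathbf T\subseteq{\downarrow}\mathbf B$. By Fact 1, no node of ${\downarrow}\mathbf B$ has a spouse in $\mathbf B$. So Lemma 2 shows that $N(\mathbf B)$ is closed in ${\downarrow}\mathbf B$, and hence in $\mathbf T$. Two applications of (a) give
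$$Q[\mathbf T]/Q[\mathbf T\setminus\mathbf B]=Q[{\downarrow}\mathbf B]/Q[{\Downarrow}\mathbf B]=p_{\mathbf B}.\qquad∎$$

*Proof of Proposition 2.* Write $\mathbf B=\mathbf B_i$. The set $\mathbf R$ arises from $\mathbf B$ by repeatedly adding a bucket that has an invisible edge into the current set. Therefore:

$(\ast)$ If $\mathbf R\subseteq\mathbf C$, then every closed subset of $\mathbf C$ that contains $\mathbf B$ contains $\mathbf R$.

In particular $\mathbf R\subseteq\mathbf T_r$, so the rounds are well defined. Within $n$ rounds they stabilize at a saturated set $\mathbf T^*$. This set is the closure of $\mathbf B$ in itself, and each of its nodes has a possibly directed path to $\mathbf R$ inside it.

Let $\mathbf S$ consist of $\mathbf B$ and the buckets joined to it by bidirected paths in $\mathbf T^*$. By Lemma 2, $N(\mathbf S)$ is closed in $\mathbf T^*$, so $N(\mathbf S)=\mathbf T^*$.

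We claim that every bucket $\mathbf B'\subseteq\mathbf T^*\setminus\mathbf R$ has, in $\mathcal P_{\mathbf T^*}$, a possible descendant outside itself in its pc-component.

- If $\mathbf B'\not\subseteq\mathbf S$, its path to $\mathbf S$ leaves $\mathbf B'$ by an invisible edge, which suffices.
- If $\mathbf B'\subseteq\mathbf S$, follow a possibly directed path to $\mathbf R$, and then one to $\mathbf S$. This ends in a strictly higher bucket of $\mathbf S$, which is joined to $\mathbf B'$ by a bidirected path.

Now follow the recursion in Fact 4, maintaining $\mathbf R\subseteq\mathbf C$ and $\mathbf T^*\subseteq\mathbf T$. Case 2 preserves this by the claim. In case 3, choose the part containing $\mathbf B$ and use $(\ast)$. At the end, $\mathbf T^*\subseteq\mathbf T=\mathbf C\subseteq\mathbf D$. Hence $\mathbf T^*\subseteq\mathbf D\cap{\downarrow}\mathbf R\subseteq\mathbf D_i$. So $\mathbf R$ is closed in $\mathbf T^*$, and $\mathbf T^*=\mathbf R$. ∎

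*Proof of Proposition 3.* Drop the subscript $r$. For a set $\mathbf I={\downarrow}\mathbf I$, define
$$\theta(\mathbf I)=Q[\mathbf T\cap\mathbf I],\qquad \rho(\mathbf I)=Q[\mathbf A\cap\mathbf I]/\theta(\mathbf I).$$
Clearly $\theta(\mathbf I)$ depends only on $\mathbf T\cap\mathbf I$. Likewise, $\rho(\mathbf I)$ depends only on $\mathbf Z\cap\mathbf I$. Indeed, $\mathbf I$ can be reduced to ${\downarrow}(\mathbf Z\cap\mathbf I)$ by deleting maximal buckets outside $\mathbf Z$ one at a time. A deletion outside $\mathbf A$ changes nothing, and a deletion in $\mathbf T$ preserves $\rho$ by Prop. 1(a).

If $\mathbf Z\cap\mathbf I$ has a greatest bucket $\mathbf B$, then Prop. 1(b) for $\mathbf A\cap{\downarrow}\mathbf B$ gives
$$\rho(\mathbf I)=\rho({\downarrow}\mathbf B)=p_{\mathbf B}\,\rho({\Downarrow}\mathbf B).$$
The same holds with $\mathbf T,\theta$ in place of $\mathbf Z,\rho$. So, up to factors $p_{\mathbf B}$, we have $\rho({\downarrow}\mathbf H_j)=\rho({\downarrow}\mathbf H_{j+1})$ for even $j$, and $\theta({\downarrow}\mathbf H_j)=\theta({\downarrow}\mathbf H_{j+1})$ for odd $j$. No bucket contributes such a factor twice.

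Since $\mathbf A_{r+1}$ is ancestral in $\mathbf T$, the left side of (2) is the stated sum of $\theta({\downarrow}\mathbf H_0)$. Now substitute repeatedly, using $\theta(\mathbf I)\rho(\mathbf I)=Q[\mathbf A\cap\mathbf I]$ and $\theta(\emptyset)=\rho(\emptyset)=1$. ∎

*Proof of Proposition 4.* Put
$$c=7^{1/6},\qquad\alpha=3/\sqrt7,\qquad\beta=\sqrt{2/3},\qquad\psi(b)=c^{b+1}/\alpha=\tfrac73c^{b-2}.$$
Then $1<\alpha<1/\beta<c$. For $f\in\{0,1,2\}$, direct calculation gives
$$\beta^{-f}\le\tfrac76\alpha^f,\qquad1+2\beta^{2-f}\le\tfrac73\alpha^f.\tag{4}$$
Also $\psi(0)>7/6$, $\psi(2)=7/3$, $\psi(3)>3$, and $\psi(b)>b+1/3$ for $b\ge4$.

Let $\mathcal K_r$ be the multiset of antichains that index the terms $Q[\mathbf A_r\cap{\downarrow}\mathbf H]$. For any set of buckets $\mathbf U$, let $n_r(\mathbf U)$ count the $\mathbf H\in\mathcal K_r$ with $\mathbf U\subseteq{\Downarrow}\mathbf H$. We construct sets $\mathbf M_r\subseteq\mathbf A_r$ and numbers $C_r$ such that
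$$n_r(\mathbf U)\le C_r\,\beta^{|\mathbf U\cap\mathbf M_r|}\quad\text{for all }\mathbf U.\tag{5}$$

Start with $\mathbf M_{r^*}=\emptyset$ and $C_{r^*}=1$. For the step from $r+1$ to $r$, let $\mathbf E$ consist of two buckets of $\mathrm{top}(\mathbf T_r\cap{\downarrow}\mathrm{top}(\mathbf Z_r))$, or be empty if that set is empty. Put $f=|\mathbf E\setminus\mathbf M_{r+1}|$ and
$$\mathbf M_r=\mathbf M_{r+1}\cup\mathbf Z_r\cup\mathbf E,\qquad C_r=C_{r+1}\,\psi(|\mathbf Z_r|)\,\alpha^f.$$

Fix $\mathbf U$, and let $b=|\mathbf Z_r\setminus\mathbf U|$. Each bucket of $\mathbf U\cap\mathbf Z_r$ contributes a factor $c\beta>1$ to the right side of (5). So it suffices to prove
$$n_r(\mathbf U)\le\psi(b)\,\alpha^f\,C_{r+1}\,\beta^{|\mathbf U\cap(\mathbf M_{r+1}\cup\mathbf E)|}.\tag{6}$$

Consider the sequence generated by $\mathbf H_0\in\mathcal K_{r+1}$. We have ${\downarrow}\mathbf H_{j+1}\subseteq{\Downarrow}\mathbf H_j$. Hence the $\mathbf H_j$ are pairwise disjoint, and those counted by $n_r(\mathbf U)$ form an initial segment. Call its length $t$. Exactly $n_{r+1}(\mathbf U)$ sequences have $t>0$. Each counted set of odd index avoids $\mathbf U$ and has at least two buckets, so
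$$t\le1+2\left\lfloor\tfrac12\,|(\mathbf Z_r\cap{\downarrow}\mathbf H_0)\setminus\mathbf U|\right\rfloor.\tag{7}$$

**Case 1: $\mathbf E$ is empty or meets $\mathbf U$.** The buckets deleted in Def. 2 are comparable with all of $\mathbf S$. So any antichain $\mathbf H\subseteq\mathbf S$ of size at least two survives the deletions. It follows that $\mathbf H\subseteq{\downarrow}\mathrm{top}(\mathbf S)$, and that $\mathrm{top}(\mathbf S)$ is disjoint from ${\Downarrow}\mathbf H$.

Apply this first to $\mathbf H_1\subseteq\mathbf Z_r$, and then to $\mathbf H_2\subseteq\mathbf T_r\cap{\downarrow}\mathrm{top}(\mathbf Z_r)$. If $\mathbf H_2$ exists, then $\mathbf E$ is nonempty and disjoint from ${\Downarrow}\mathbf H_2$, so $\mathbf H_2$ is not counted. Thus $t\le2$, and $t\le1$ when $b\le1$. In both cases $\frac76t\le\psi(b)$. Now (6) follows from (5) for $r+1$ and the first inequality in (4).

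**Case 2: $\mathbf E$ is nonempty and disjoint from $\mathbf U$.** If $b$ is zero or odd, then $t\le\max(1,b)\le\psi(b)$, which gives (6).

Let $b\ge2$ be even. By (7), $t\le b+1$. If $t>b-1$, then ${\downarrow}\mathbf H_0$ contains both $\mathbf Z_r\setminus\mathbf U$ and $\mathbf U$. It then contains all of $\mathbf Z_r$, so $\mathbf E\subseteq{\Downarrow}\mathbf H_0$. Therefore
$$n_r(\mathbf U)\le(b-1)\,n_{r+1}(\mathbf U)+2\,n_{r+1}(\mathbf U\cup\mathbf E)\le(b-1+2\beta^{2-f})\,C_{r+1}\beta^{|\mathbf U\cap\mathbf M_{r+1}|}.$$
By (4), the factor in parentheses is at most $(b+\frac13)\alpha^f\le\psi(b)\alpha^f$. This proves (6), and hence (5).

Finally, let $\Phi_r=C_r\alpha^{|\mathbf A_r\setminus\mathbf M_r|}$ and $w=|\mathbf T_r\setminus\mathbf A_{r+1}|$. Then
$$\Phi_r/\Phi_{r+1}=c^{|\mathbf Z_r|+1}\alpha^{w-1}.$$
When $w\ge1$, this is at most $c^{|\mathbf A_r\setminus\mathbf A_{r+1}|}$. When $w=0$ the rounds have stabilized, so this happens at most once, at an extra cost of $c/\alpha<2$. Since $\Phi_{r^*}\le c^{|\mathbf R|}$, we get $|\mathcal K_0|\le C_0\le\Phi_0\le2c^n$. ∎

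*Proof of Theorem 1.* There are at most $n$ rounds. Each applies (2) at most $|\mathcal K_0|$ times, and each factor $\Pi$ has length at most $2n$. So $Q[\mathbf R_i]$ has an expression of length at most $(1+2n^2)|\mathcal K_0|$. Equation (1) uses at most $2n$ such expressions. By Fact 4, conditioning costs one further factor of two. ∎

## C Proofs of Section 4

### C.1 The Equivalence Class

*Proof of Proposition 5.* The pointers and $Y$ form a directed path
$$E_k^p\to Z_k^p\to W_k^p\to E_{k-1}^p\to\dots\to W_1^p\to X\to Y_0^p\to Y,$$
which we call the spine. Spine nodes have children only on the spine. A spouse of a spine node lies off the spine, and all its children lie later on the spine. Off the spine, the only ancestral relations come from $G_1\to Y_0^t$ and $G_2\to G_3\to F_i$. Hence $\mathcal D_k$ is ancestral.

Two nodes are adjacent in the MAG of a diagram exactly when an inducing path joins them, that is, a path whose interior nodes are colliders and ancestors of an endpoint [Zhang, 2008]. Take such a path between $A$ and $B$ with an interior node. The neighbor of $A$ is a child or spouse of $A$, so it must be an ancestor of $B$. Symmetrically, the neighbor of $B$ is an ancestor of $A$. Since the graph is ancestral, neither endpoint is then an ancestor of the other, and both neighbors are spouses. Thus each endpoint has a spouse that is a proper ancestor of the other endpoint.

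The endpoints cannot both lie on the spine. Off the spine, only $Y_0^t$, $G_3$ and the $F_i$ have proper ancestors.

- If $A=Y_0^t$, then $B$ is a spouse of $G_1$ and has a proper ancestor. So $B$ is some $F_i$.
- If $A$ is $G_3$ or some $F_i$, then $B$ is a spouse of $G_2$ or $G_3$ and has a proper ancestor. So $B=Y_0^t$, and the previous case applies.

Conversely, $F_i\leftrightarrow G_1\leftrightarrow G_2\leftrightarrow Y_0^t$ is inducing. The MAG of $\mathcal D_k$ is therefore $\mathcal M_k$. Read as a diagram, $\mathcal M_k$ is its own MAG.

Markov equivalent MAGs have the same adjacencies and unshielded colliders. For distinct core nodes $A,B$, some anchor is adjacent to $A$ but not to $B$. So every arrowhead on an edge between core nodes lies in an unshielded collider. The remaining arrowheads lie in unshielded colliders of the forms $J\leftrightarrow A\leftrightarrow J'$, $A\leftrightarrow J\leftrightarrow J_*$ and $J\leftrightarrow J_*\leftrightarrow J'$.

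Each edge $A\to B$ lies in an unshielded triple $J\leftrightarrow A\to B$. This fixes its tail and makes it visible [Zhang, 2008]. Thus $\mathcal M_k$ is the only MAG in its class. In any diagram of the class, a directed edge is a directed edge of $\mathcal M_k$. By visibility, a bidirected edge is a bidirected edge of $\mathcal M_k$. ∎

*Proof of Proposition 6.* Let $\mathbf Y'=\{Y_0^t,Y_0^p,Y\}$. Its outside parents are $X$, $X_0^t$ and $G_1$. The last two have no parents, and no spouses in $\mathbf Y'$. So in $\mathcal M_k$,
$$P_x(y)=\sum_{a,g_1}P(a,g_1)\sum_{y_0^t,y_0^p}Q[\mathbf Y'].\tag{8}$$

Using Fact 5, sum out the anchors, remove the c-component $\{G_3\}$, and sum out $G_2$. For the remaining set $\mathbf T$, this gives $Q[\mathbf T]=\sum_{g_2}P(\mathbf t|g_2,g_3)P(g_2)$.

In $\mathcal D_k$, the set $\mathbf Y'$ is now a union of c-components and has no outside children. So $Q[\mathbf Y']$ is the conditional law of $\mathbf Y'$ given its outside parents under $Q[\mathbf T]$. This proves (3).

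In $\mathcal M_k$, continue as follows for $j=k,\dots,1$:

1. remove the c-component $\{Z_j^t,Z_j^p\}$;
2. sum out $F_j$, which is now childless;
3. remove the c-component $\{W_j^t,W_j^p\}$;
4. sum out $E_j^p$, which is now childless.

After $F_0$ is summed out, $\mathbf Y'$ is a union of c-components. Hence (8) has an expression that is valid in $\mathcal M_k$. By Prop. 5, it is valid in the whole class. ∎

### C.2 Hiding a Difference

We first build models on the template. A *system* is an SCM with a binary input $S$. We write $\Omega(s)$ for its outcome under input $s$.

The set of *tags* is $\mathcal T=\{0\}\cup(\{0,1\}\times\{\pm1\})$. For $t=(s,\sigma)$, let $\mathrm{sg}\,t=\sigma$ and $\bar t=1-s$. Let $\mathrm{sg}\,0=\bar0=0$. Write $\langle s,\sigma\rangle$ for $(s,\sigma)$ when $\sigma\neq0$, and for $0$ otherwise. Square brackets around a statement denote its indicator.

**Definition 4.** *An $(h,\gamma)$-pair consists of two systems $i=0,1$ with the same functions, signs $\sigma(\omega,s)\in\{-1,0,1\}$, and two $\mathcal T$-valued functions $T,\tilde T$ of the exogenous variables. For all $s$ and $\omega$:*

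*(a) the probabilities $q_i$ of $\Omega(s)=\omega$ are positive, and $|\log(q_1/q_0)-h\,\sigma(\omega,s)|\le\gamma$;*

*(b) given $\Omega(s)=\omega$, we have $T=\tilde T=\langle s,\sigma(\omega,s)\rangle$ with probability at least $1-\gamma$ in both systems.*

We keep two copies of the tag so that, in Sec. C.3, no pointer shares an exogenous variable with one of its ancestors.

**The initial pair.** Let $R_0$ take each of the values $0,1$ with probability $\delta$, and the value $\varnothing$ otherwise. Let $X_0=[R_0=S]$. Let $D$ be a bit with mean $1/10$ in system 0 and $9/10$ in system 1. Let $Y_0=D$ if $X_0=1$, and let $Y_0$ be a fair coin otherwise. Set $T=\tilde T=(R_0,2D-1)$ if $R_0\ne\varnothing$, and $0$ otherwise. Give the outcome $(x_0,y_0)$ the sign $x_0(2y_0-1)$. For any $\gamma>0$, this is a $(\log9,\gamma)$-pair once $\delta$ is small.

**Lemma 3.** *Fix $h,\varepsilon>0$. For small enough $\gamma$, any $(7h,\gamma)$-pair extends to an $(h,\varepsilon)$-pair by adding one block $L,E,Z,W$. The variable $W$ supplies the old input, $E$ reads the new input, and the old mechanisms are unchanged.*

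*Proof.* We use small parameters $\delta$ and $\eta$. Limits are taken in the order $\gamma\to0$, then $\delta\to0$, then $\eta\to0$. All estimates are uniform in the old outcome $\omega$.

"Probability $\delta\{a\}$" means probability $\delta\exp(iah)$ in system $i$, and similarly for $\eta\{a\}$. Any remaining probability goes to a stated default, or to $\varnothing$ if none is stated. An event has *exponent* $a$ if the logarithm of the ratio of its probabilities in systems 1 and 0 tends to $ah$. All new noise variables are independent.

**Stage 1: the variables $E$ and $W$.** The values of $E$ are $0$ and the pairs $(t,s)$ with $t\in\mathcal T\setminus\{0\}$ and $s\in\{0,1\}$. For $e=(t,s)$, let $\mathrm{sg}\,e=\mathrm{sg}\,t$ and $\bar e=\bar t$. Put $e_0(0,s)=0$, and $e_0(t,s)=(t,s)$ for $t\ne0$. Define
$$\varphi(e,w)=-4\,\mathrm{sg}\,e\cdot[w\ne\bar e],\qquad\nu(0,e)=\mathrm{sg}\,e,\qquad\nu((w,\sigma),e)=-7\sigma-\varphi(e,w).$$

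- Let $R'=(e,z)$ with probability $\delta\{-4\,\mathrm{sg}\,e\}$, for each $e$ and each bit $z$. Set $W=\bar E\oplus[R'=(E,Z)]$.
- For each tag $t$, let $N_t=(e,s)$ with probability $\delta\{\nu(t,e)\}$, for each $s$ and each $e\ne e_0(t,s)$. Set $E=e$ if $N_{\tilde T}=(e,S)$, and $E=e_0(\tilde T,S)$ otherwise.

Hold $S=s$ and $Z=z$ fixed. Consider an outcome $(e,w,\omega)$, and let $t=\langle w,\sigma(\omega,w)\rangle$.

Whatever the old exogenous variables are, the pair $(e,w)$ has probability bounded away from zero for fixed $\delta$. So the outcome has positive probability, and given the outcome, $T=\tilde T=t$ still holds with probability tending to one. Its exponent is therefore
$$a=7\,\mathrm{sg}\,t+\nu(t,e)\,[e\ne e_0(t,s)]+\varphi(e,w).$$
This evaluates as follows.

| Case | $a$ |
|---|---|
| $t=0,\ e=0$ | $0$ |
| $t=0,\ e\ne0,\ w=\bar e$ | $\mathrm{sg}\,e$ |
| $t=0,\ e\ne0,\ w\ne\bar e$ | $-3\,\mathrm{sg}\,e$ |
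| $t\ne0,\ e=(t,s)$, which forces $w\ne\bar e$ | $3\,\mathrm{sg}\,e$ |
| $t\ne0,\ e\ne(t,s)$ | $0$ |

Given the outcome, the triple $C=(T,N_T,R')$ concentrates on a single value. Its first entry is $t$. Its second is $(e,s)$ if $e\ne e_0(t,s)$, and $\varnothing$ otherwise. Its third is $(e,z)$ if $w\ne\bar e$, and $\varnothing$ otherwise.

Call these values of $C$ *regular*. The last two entries are both $\varnothing$ only in the first row of the table. Hence a regular value determines $e$ and $a$. It also determines $s$ when $e\ne0$, and $z$ when $|a|=3$. Moreover, $e=0$ implies $a=0$.

**Stage 2: the variables $L$ and $Z$.** The values of $L$ are tags. For each $(l,e)$, let $R=(l,e)$ with probability $\eta\{-2\,\mathrm{sg}\,l\cdot[e\ne0]\}$, and let $\tilde R=(l,e)$ with probability $\eta\{0\}$. Set
$$Z=\bar L\oplus[R=\tilde R=(L,E)].$$
The event that $Z$ responds to $(l,e)$ with $z$ has exponent
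$$\chi(l,e,z)=-2\,\mathrm{sg}\,l\cdot[e\ne0]\,[z\ne\bar l].$$

Draw $L$ from $C$ and fresh noise, using the values of $e,a,z$ that $C$ determines:

| Value of $C$ | Default of $L$ | Probability of each other $l$ |
|---|---|---|
| irregular, or $e=0$ | $0$ | $\eta\{0\}$ |
| $e\ne0$ and $a\in\{-1,0,1\}$ | $0$ | $\eta\{\mathrm{sg}\,l-a\}$ |
| $a=\pm3$ | $(z,a/3)$ | $\eta\{-a-\chi(l,e,z)\}$ |

For fixed $\eta$, every value of $L$ has probability bounded away from zero given $C$. So conditioning on $L=l$ preserves the concentration of $C$. Each full outcome $(l,e,z,w,\omega)$ has positive probability. Its exponent is the sum of $a$, the exponent of $l$ given $C$, and $\chi(l,e,z)$.

- In the first row, this sum is $0$.
- In the second row, it is $a$ when $l=0$, and $\pm\mathrm{sg}\,l$ otherwise.
- In the third row, it is $a-2a/3=a/3$ at the default, and $0$ otherwise.

Every exponent lies in $\{-1,0,1\}$. Taking it as the new sign $\sigma'$ gives (a).

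Given the full outcome, $R$ and $\tilde R$ concentrate on the same value: $(l,e)$ if $z\ne\bar l$, and $\varnothing$ otherwise. The limiting value of $(C,L,R)$ determines $\sigma'$. When $\sigma'\ne0$ we have $e\ne0$, so it also determines $s$. Hence $\langle s,\sigma'\rangle$ is a function $g$ of that limiting value. Extend $g$ arbitrarily to other arguments. The new tags $g(C,L,R)$ and $g(C,L,\tilde R)$ satisfy (b). ∎

Apply Lemma 3 $k$ times, choosing the tolerances from the outermost block inwards, and fix the last input to $0$. Since $\log9<3$, we obtain two positive distributions on the template at distance less than $3\cdot7^{-k}$.

Index the noise variables by their block. Induction on $j$ shows:

$(\dagger)$ Apart from the noise of $E_j$ and $L_j$ and the variable $R'_j$, the pair $(C_j,L_j)$ depends only on noise from lower blocks and the initial pair. It depends on no $\tilde R$. The variable $E_{j+1}$ is a function of its input, $\tilde R_j$, $(C_j,L_j)$ and its own noise.

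### C.3 From the Template to the PAG

*Proof of Theorem 2.* Parts 1 and 2 are Prop. 6.

For part 3, write each split variable as $V=f(\pi,u)$. Here $\pi$ lists its template parents, together with $\tilde R_j$ when $V=E_{j+1}$ and $j\ge1$. The argument $u$ lists the other exogenous variables that it uses. Identify the range of $\pi$ with $\mathbb Z_m$, and the domain of $V$ with $\mathbb Z_q$. Both $m$ and $q$ are bounded independently of $k$.

Following Feige et al. [1994], draw fresh uniform variables $\zeta\in\mathbb Z_m$ and $\mu\in\mathbb Z_q^m$, and set
$$V^t=\big(f(b-\zeta,u)+\mu_b\big)_{b\in\mathbb Z_m},\qquad V^p=(\pi+\zeta,\ \mu_{\pi+\zeta}).$$
To decode $V$, read the table at the first entry of the pointer and subtract the second entry. Each pointer obtains its template parents by decoding them, or directly in the case of $L_j$.

For fixed $\pi$ and $u$, the map $(\zeta,\mu)\mapsto(\pi+\zeta,V^t)$ is a bijection. So $(V^t,V^p)$ is uniform on the $mq^m$ pairs that decode to $f(\pi,u)$. Given the exogenous variables of the template, these pairs are independent across $V$. The probability of an encoded outcome is thus a fixed constant times that of its decoding.

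Let $Y$ be the decoded value of $Y_0$, flipped with probability $1/20$. Let $G_1,G_2,G_3$ and the anchors be independent fair coins, ignored by all other nodes. The two resulting distributions are positive, and their distance is still less than $3\cdot7^{-k}$.

By $(\dagger)$, the shared exogenous variables are read only by the following nodes.

| Exogenous variable | Nodes that may read it |
|---|---|
| $\zeta,\mu$ for $V$ | $V^p$ and the node holding $V^t$ |
| noise of $X_0$ | $X_0^t$ and the $F_i$ |
| noise of $Y_0$ | $Y_0^t$ and the $F_i$ |
| noise of $E_j$ or $L_j$ | the $F_i$ |
| $R'_j$ | $W_j^t$ and the $F_i$ with $i\ge j$ |
| $R_j$, for $j\ge1$ | $Z_j^t$ and the $F_i$ with $i>j$ |
| $\tilde R_j$ | $Z_j^t$ and $E_{j+1}^p$ |

The nodes in each row are pairwise spouses in $\mathcal M_k$. Both SCMs are therefore compatible with $\mathcal M_k$.

Now intervene on $X=X_0^p$. The mask $\mu$ for $X_0$ is then read only by its table. So the decoded value of $X_0$ is a fair coin, independent of the noise of $Y_0$. The decoded $Y_0$ has mean $0.3$ in one model and $0.7$ in the other, and $P_x(Y=1)$ equals $0.32$ and $0.68$.

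To obtain faithfulness, view each SCM as a Bayesian network that includes its exogenous variables. Add all directed edges of $\mathcal M_k$, and one binary latent variable for each bidirected edge. The latent projection is $\mathcal M_k$. By Fact 6, an arbitrarily small perturbation makes each network faithful. The strict inequalities persist by continuity.

The sensitivity is therefore at least $7^k(\log2)/3>7^k/5$. Lemma 1 gives the same bound on length. ∎

*Proof of Corollary 1.* The upper bounds follow from Thm. 1 and Lemma 1. For the lower bounds, let $n$ be large, take $k=\lfloor(n-2\lceil\log_2n\rceil-10)/6\rfloor$, and pad $\mathcal D_k$ with isolated nodes. Then $7^k=\Omega(7^{n/6}\,n^{-(\log_27)/3})$, and $\log_27<3$. ∎
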